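\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Abs}{Abs}

\begin{document}

\title{Termination of Diagonalizable Linear Loop Programs with Non-Convex Guards:\\ a Characterization over the Reals and Undecidability over the Integers}
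\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study loops $\textsf{while}\ (x\in S)\ \{x:=Ax\}$ whose guard $S$ is a Boolean combination of polynomial inequalities. We give a necessary and sufficient condition for termination over the reals in three cases: $A$ is diagonalizable over $\C$; $S$ is convex; or the inequalities are linear and $A$ has no nontrivial Jordan block at an eigenvalue whose argument is an irrational multiple of $\pi$. For one strict homogeneous linear inequality, the condition is the eigenspace criterion of Rebiha, Moura and Matringe. In all three cases termination is decidable for algebraic data. In the third it is $\forall\exists\R$-complete for rational data. Finally, we reduce Hilbert's tenth problem over $\Q$ to nontermination over the integers of $\textsf{while}\ (f_1(x)>0\ \textsf{or}\ f_2(x)>0)\ \{x:=Ax\}$, where $f_1,f_2$ are linear forms and $A$ is a diagonalizable integer matrix. By the recent negative solution of that problem, termination of these loops over the integers is undecidable.
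\end{abstract}

\section{Introduction}\label{intro}

A static analyzer that proves liveness properties has to show that loops stop. The usual tool is a ranking function of a prescribed shape, but failing to find one proves nothing. It is therefore useful to know for which loops termination can be characterized exactly.

The basic example is the loop
$$\textsf{while}\ (f(x)>0)\ \{x:=Ax\},$$
where $A$ is a real matrix and $f$ is a linear form. The main theorem of Rebiha, Moura and Matringe~\cite{RMM} says that it terminates on all real inputs if and only if $f$ vanishes on the generalized eigenspace of every positive eigenvalue of $A$. For conjunctions of linear inequalities, termination is decidable over $\R$, $\Q$ and $\Z$~\cite{Tiw,Bra,HOW}. Over $\R$ and $\Q$ this now extends to nondeterministic polyhedral updates~\cite{KOW,SLC1}.

All these results concern convex guards, and a single ``or'' destroys convexity. We consider the loops
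$$\textsf{while}\ (x\in S)\ \{x:=Ax\},$$
where $S$ is any Boolean combination of polynomial inequalities. Decision procedures were known when the spectrum of $A$ is real~\cite{HFG}, when $S$ is compact~\cite{NOW,DLNOW}, and under a nondegeneracy assumption on the guard~\cite{XZ}. Call a complex number \emph{rotating} if it is nonzero and its argument is an irrational multiple of $\pi$. Our results are the following.

\begin{description}
\item[\it Preliminary result:] To every such loop we attach a semialgebraic set $W$, built from the generalized eigenspaces of $A$. If $W$ is empty, the loop terminates (Theorem~\ref{suff}).

\item[\it Main contributions:]\mbox{}\\
\textit{(i)} The condition $W=\emptyset$ is \emph{necessary and sufficient} for termination over $\R$ when $A$ is diagonalizable, when $S$ is convex, and when the guard is linear and the rotating eigenvalues of $A$ are semisimple (Theorem~\ref{main}). The theorem of~\cite{RMM} is a special case. For every matrix with a rotating eigenvalue that is not semisimple, necessity fails for some linear guard (Proposition~\ref{sharp}).

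\textit{(ii)} In these three cases, termination over $\R$ is decidable for algebraic data. In the third case it is $\forall\exists\R$-complete for rational data (Theorems~\ref{decide} and~\ref{complexity}).

\textit{(iii)} In the same cases, and for algebraic data, it is enough to test algebraic inputs (Theorem~\ref{algebraic}). Rational and integer inputs behave very differently. Using the recent negative solution of Hilbert's tenth problem over $\Q$~\cite{OAI,BB}, we show that termination of
$$\textsf{while}\ (f_1(x)>0\ \textsf{ or }\ f_2(x)>0)\ \{x:=Ax\}$$
is \emph{undecidable} over $\Z$ and over $\Q$, for integer linear forms $f_1,f_2$ and a diagonalizable integer matrix $A$ (Theorem~\ref{undec}). The dimension is part of the input. With one condition, or with ``and'' in place of ``or'', the problem is decidable~\cite{Bra}.
\end{description}

Section~\ref{prelim} fixes the notation, and Section~\ref{termination} proves the characterization. Section~\ref{running} applies it to an example, and Section~\ref{procedure} turns it into an algorithm. Section~\ref{countable} treats algebraic, rational and integer inputs. Earlier work is discussed in Section~\ref{discussion}, and Section~\ref{conclusion} concludes.

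\section{Linear Algebra and Guarded Linear Loops}\label{prelim}

Let $A$ be a real $n\times n$ matrix. We write $E_\lambda\subset\C^n$ for the generalized eigenspace of an eigenvalue $\lambda$. The eigenvalue is \emph{semisimple} if $A$ acts on $E_\lambda$ as a scalar. ``Diagonalizable'' always means over $\C$.

\begin{df}
A \emph{guard} is a set $S\subset\R^n$ given by finitely many real polynomials, the \emph{guard polynomials}, and a Boolean formula in their signs. It is \emph{linear} if they have degree at most one. The program $P(A,S)$ is $\textsf{while}\ (x\in S)\ \{x:=Ax\}$. It \emph{terminates on $x$} if $A^kx\notin S$ for some $k\geq0$, and it \emph{terminates} if it does so on every $x\in\R^n$.
\end{df}

As in~\cite{RMM2}, let $\ANT$ be the set of \emph{asymptotically nonterminating} inputs, those with $A^kx\in S$ for all large $k$. The program terminates if and only if $\ANT=\emptyset$.

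For every polynomial $p$, the Jordan form gives a unique finite expansion
\begin{equation}\label{expA}
p(A^kx)=\sum_{\mu\in\C\setminus\{0\}}\ \sum_{j\ge0}c_{\mu,j}(x)\,k^j\mu^k\qquad(k\geq n).
\end{equation}
The $c_{\mu,j}$ are polynomials, and each $\mu$ that occurs is a product of at most $\deg p$ eigenvalues.

\begin{df}\label{simple}
$P(A,S)$ is \emph{rotation-simple} if, for every guard polynomial, $c_{\mu,j}=0$ whenever $\mu$ is rotating and $j\geq1$.
\end{df}

This holds for every guard if $A$ is diagonalizable, and also if $A$ has no rotating eigenvalue. In particular it always holds when $n\le3$. It holds for every linear guard if the rotating eigenvalues of $A$ are semisimple. The last case covers affine updates $x:=Ax+c$ too, because adding a constant coordinate only adds the eigenvalue $1$.

We now separate rotation from growth. Let $U$ be the real matrix that acts on $E_\lambda$ as $\lambda/|\lambda|$ for $\lambda\neq0$, and as the identity on $E_0$. Then
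$$A=UD=DU,$$
where all eigenvalues of $D$ are real and nonnegative. The closure $G$ of $\{U^k:k\geq0\}$ is a compact abelian group commuting with $D$. Let $\nu$ be its Haar probability measure. We use two classical facts.

\begin{itemize}
\item[(F1)] The connected components of $G$ are finitely many cosets of a torus $G^0$. If their number is $\ell$, the powers of $U^\ell$ are dense in $G^0$. Every nonempty open subset of $G$ contains $U^k$ for infinitely many $k\ge 0$.
\item[(F2)] If $\varphi$ is a nonzero trigonometric polynomial on a torus, then $\log|\varphi|$ is integrable. (This is the finiteness of the logarithmic Mahler measure.) In particular, the zero set of $\varphi$ is null.
\end{itemize}

For a real polynomial $p$ there are real polynomials $p_{\rho,j}$, finitely many of them nonzero, such that
\begin{equation}\label{expD}
p(D^ky)=\sum_{\rho>0}\ \sum_{j\geq0}p_{\rho,j}(y)\,k^j\rho^k\qquad(k\geq n).
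\end{equation}
The function $g\mapsto p_{\rho,j}(gx)$ is a linear combination of characters $\chi$ of $G$, and a character is determined by $\chi(U)$. Putting $y=U^kx$ and comparing with \eqref{expA}, we get
\begin{equation}\label{chars}
p_{\rho,j}(gx)=\sum_\chi c_{\rho\chi(U),j}(x)\,\chi(g).
\end{equation}
Order the pairs $(\rho,j)$ lexicographically. Let $\sigma_p(y)$ be the sign of $p_{\rho,j}(y)$ at the largest pair where this number is nonzero, and let $\sigma_p(y)=0$ if there is no such pair. Thus $\sigma_p(y)$ is the sign of $p(D^ky)$ for large $k$.

\begin{df}\label{locus}
The \emph{limit guard} $S_\infty$ is the set of $y$ with $D^ky\in S$ for all large $k$. It is the semialgebraic set obtained from the formula for $S$ by replacing the sign of each $p(y)$ with $\sigma_p(y)$. We put
$$W=\{x\in\R^n:\ gx\in S_\infty\text{ for $\nu$-almost every }g\in G\}.$$
\end{df}

\section{Termination with Boolean Guards}\label{termination}

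We first give a sufficient condition for termination that holds for every program. We then show that it is necessary for rotation-simple programs and for convex guards.

\subsection{Sufficiency for Arbitrary Programs}

\begin{thm}\label{suff}
For every program $P(A,S)$ we have $\ANT\subset W$. In particular, the program terminates if $W=\emptyset$.
\end{thm}

The proof needs one lemma. Fix $x\in\R^n$. For a guard polynomial $p$ and a component $C$ of $G$, take the largest pair $(\rho,j)$ for which $\varphi(g)=p_{\rho,j}(gx)$ is not identically zero on $C$. We call $\varphi:C\to\R$ a \emph{leading function} of $x$. If there is no such pair, then $p(D^kgx)=0$ for all $g\in C$ and $k\geq n$. Let $Z(x)\subset G$ be the union of the zero sets of the leading functions. It is closed, and it is null by (F2).

\begin{LM}\label{signs}
Each $g\in G\setminus Z(x)$ has a neighborhood $O$ and an integer $k_0$ such that $\sgn p(D^khx)=\sigma_p(gx)$ for all $h\in O$, all $k\geq k_0$ and all guard polynomials $p$. Moreover, the following are equivalent:
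\begin{itemize}
\item[(a)] $x\in W$;
\item[(b)] $gx\in S_\infty$ for every $g\in G\setminus Z(x)$;
\item[(c)] $gx\in S_\infty$ for a dense set of $g\in G$.
\end{itemize}
\end{LM}

\begin{proof}
Near $g$, the leading functions on its component have constant sign and are bounded away from zero. The other coefficients in \eqref{expD} are bounded on $Gx$. This proves the first claim. Hence the set of $g\notin Z(x)$ with $gx\notin S_\infty$ is open. If it is nonempty, all three statements fail. If it is empty, all three hold, since $G\setminus Z(x)$ has full measure and is therefore dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{suff}]
Let $x\notin W$. By the lemma, there is $g\notin Z(x)$ with $gx\notin S_\infty$. Take $O$ and $k_0$ as in the lemma. By (F1), infinitely many $k\geq k_0$ have $U^k\in O$. For these $k$ we have $A^kx=D^kU^kx\notin S$.
\end{proof}

\subsection{Necessity and Sufficiency}

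The inclusion in Theorem~\ref{suff} can be strict even for diagonalizable $A$, as Section~\ref{running} shows. For termination, however, it only matters whether the two sets are empty.

\begin{thm}\label{main}
Let $A$ be a real matrix and $S$ a guard. Suppose that $P(A,S)$ is rotation-simple or that $S$ is convex. Then
$$P(A,S)\text{ terminates}\quad\Longleftrightarrow\quad W=\emptyset.$$
More precisely, let $x\in W$.
\begin{itemize}
\item[(a)] If $P(A,S)$ is rotation-simple, then $gx\in\ANT$ for almost every $g\in G$.
\item[(b)] If $S$ is convex, then the component of $x$ in $E^+=\R^n\cap\bigoplus_{\lambda>0}E_\lambda$ lies in $\ANT$.
\end{itemize}
\end{thm}

The difficulty in (a) is that $U^kg$ may come very close to $Z(x)$, where the leading terms no longer determine the signs. Say that $g$ is \emph{good for $x$} if, for every leading function $\varphi:C\to\R$ and every $r\in(0,1)$,
$$|\varphi(U^kg)|>r^k\quad\text{for all large $k$ such that }U^kg\in C.$$

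\begin{LM}\label{aegood}
For every $x$, almost every $g\in G$ is good for $x$.
\end{LM}

\begin{proof}
Fix $\varphi$ and a rational $r$. By invariance of $\nu$, the set of $g$ violating the inequality at time $k$ has measure $\nu\{h\in C:-\log|\varphi(h)|\geq k\log(1/r)\}$. These numbers have a finite sum by (F2). The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{LM}\label{good}
If $P(A,S)$ is rotation-simple, $x\in W$ and $g$ is good for $x$, then $gx\in\ANT$.
\end{LM}

\begin{proof}
Let $k$ be large and put $h=U^kg$, so that $A^kgx=D^khx$. Since $g$ is good, $h\notin Z(x)$. So $hx\in S_\infty$ by Lemma~\ref{signs}. It remains to check that $\sgn p(D^khx)=\sigma_p(hx)$ for each guard polynomial $p$.

If $p$ has no leading function on the component $C$ of $h$, both sides vanish. Otherwise let $\varphi$ be the leading function and $(\rho,j)$ its pair. Then $\sigma_p(hx)=\sgn\varphi(h)$.

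Suppose that $j\geq1$. By Definition~\ref{simple}, $\chi(U)$ is a root of unity for every character occurring in \eqref{chars}. These characters have finite order, so they are constant on $C$. Hence $\varphi$ is a nonzero constant, and $p(D^khx)=k^j\rho^k(\varphi+O(1/k))$ uniformly on $C$.

Suppose that $j=0$. Then all other terms of \eqref{expD} that survive on $C$ have a base smaller than $\rho$. So for some $r<1$ we have $p(D^khx)=\rho^k(\varphi(h)+o(r^k))$ uniformly on $C$, while $|\varphi(h)|>r^k$.

In both cases $p(D^khx)$ has the sign of $\varphi(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from the last two lemmas.

For (b), note that $S_\infty$ is convex. If a compactly supported probability measure on $\R^n$ is concentrated on a convex set, its barycenter lies in that set. (Otherwise a separating hyperplane through the barycenter carries all the mass, and one concludes by induction on the dimension.) Hence $\bar x=\int_Ggx\,d\nu(g)$ lies in $S_\infty$. This vector is the projection of $x$ on the fixed space of $U$. So $\bar x=x^++x^0$, where $x^+$ and $x^0$ are the components of $x$ in $E^+$ and $E_0$. For large $k$ we get $A^kx^+=D^k\bar x\in S$.

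The equivalence follows from (a), (b) and Theorem~\ref{suff}.
\end{proof}

\begin{cor}[The main theorem of \cite{RMM}]
For any real matrix $A$ and linear form $f$, the program $P(A,\{f>0\})$ terminates if and only if $f$ vanishes on $E^+$.
\end{cor}

\begin{proof}
By Theorems~\ref{suff} and~\ref{main}(b), the program is nonterminating exactly when $\ANT$ meets $E^+$. This is impossible if $f$ vanishes on $E^+$. If $y\in E^+$ and $f(y)\neq0$, then $f(A^ky)$ is a nonzero exponential polynomial with positive bases. Its sign is eventually constant and nonzero, so $y$ or $-y$ lies in $\ANT$.
\end{proof}

The next result shows that, among all matrices, those whose rotating eigenvalues are semisimple are exactly the ones for which the criterion is correct for every linear guard.

\begin{prop}\label{sharp}
If $A$ has a rotating eigenvalue $\lambda$ that is not semisimple, there is a linear guard $S$ such that $P(A,S)$ terminates and $W\neq\emptyset$.
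\end{prop}

\begin{proof}
Choose complex linear forms $z\neq0$ and $w$ with $z\circ A=\lambda z$ and $w\circ A=\lambda(w+z)$. Let $S$ be the linear guard
$$\sgn(\im z)\cdot\im w>40\,|\re z|.$$
We have $z\circ D^k=|\lambda|^kz$ and $w\circ D^k=|\lambda|^k(w+kz)$, so $S_\infty=\{\im z\neq0\}$. The group $G$ acts on $z$ through the whole unit circle. Hence $W$ contains every $x$ with $z(x)\neq0$.

The loop stops at once if $z(x)=0$. Otherwise write $w(x)/z(x)=\alpha+i\beta$, and let $\phi_k\in(-\pi,\pi]$ be the argument of $z(A^kx)$. The guard at time $k$ reads
$$\sgn(\sin\phi_k)\,\big((k+\alpha)\sin\phi_k+\beta\cos\phi_k\big)>40\,|\cos\phi_k|.$$
Choose $\epsilon=\pm1$ with $\epsilon\beta\leq0$. Let $q$ be a large denominator of a convergent of the irrational number $\theta=\arg\lambda/2\pi$. The points $k\theta$ with $q\leq k<2q$ meet every open arc of length $3/q$ in $\R/\Z$. So one of these $k$ has $0<\epsilon\phi_k<6\pi/q$. As $q\to\infty$, the left side is then at most $12\pi+o(1)$, while the right side tends to $40>12\pi$. Thus the guard fails.
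\end{proof}

\section{Running Example}\label{running}

A complex program variable stands for its real and imaginary parts.

\begin{ex}
For $c\in\{2,5\}$, consider the following loop, with $z,w\in\C$ and $y\in\R$:
\begin{gather*}
\textsf{while}\ \big(y>0\ \textsf{ and }\ (\im z>y\ \textsf{ or }\ \im w<-y)\big)\\
\{z:=(3+4i)z;\ \ w:=(3+4i)w;\ \ y:=cy\}.
\end{gather*}

\noindent\emph{\textbf{Step 1}: split the matrix.} The matrix $D$ multiplies $z$ and $w$ by $5$, and $y$ by $c$. As $(3+4i)/5$ is not a root of unity, $G$ is the circle, acting by $(z,w,y)\mapsto(gz,gw,y)$.

\smallskip
\noindent\emph{\textbf{Step 2}: compute the limit guard.} For $c=5$ we have $S_\infty=S$. For $c=2$, the set $S_\infty$ is given by $y>0$ and ($\im z>0$ or $\im w<0$).

\smallskip
\noindent\emph{\textbf{Step 3}: compute $W$.} Each disjunct holds on an arc of $G$, and the two arcs must cover almost all of $G$. For $c=5$ each is shorter than a half circle, so $W=\emptyset$ and the loop terminates. For $c=2$ we find
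$$W=\{y>0,\ z\neq0,\ w\in\R_{>0}\,z\},$$
and the loop is nonterminating.
\end{ex}

Let $c=2$. The space $E^+$ is the $y$-axis, where the guard is false. So the positive eigenvalues alone do not detect nontermination. Also, $(e^{i\phi},e^{i\phi},1)\in W$ lies in $\ANT$ only if $|\sin(\phi+k\arg(3+4i))|>(2/5)^k$ for all large $k$. By Baire's theorem this fails for a dense set of $\phi$. Thus $\ANT\neq W$.

\section{A Complete Procedure and Its Complexity}\label{procedure}

\begin{thm}\label{decide}
If $A$ and the guard polynomials have real algebraic coefficients, then $W$ is a computable semialgebraic set defined over the real algebraic numbers. Hence termination is decidable for those of these programs that are rotation-simple or have a convex guard.
\end{thm}

Let $\lambda_1,\dots,\lambda_s$ be the distinct nonzero eigenvalues of $A$, and put $u_i=\lambda_i/|\lambda_i|$. Identify $g\in G$ with the scalars $g_i$ by which it acts on the spaces $E_{\lambda_i}$. Kronecker's theorem gives
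\begin{equation}\label{kron}
G=\{g:\ |g_i|=1\text{ for all }i,\ \ g^v=1\text{ for all }v\in\Lambda\},\qquad\Lambda=\{v\in\Z^s:u^v=1\}.
\end{equation}
By a theorem of Masser~\cite{Mas}, $\Lambda$ has generators whose bit length is bounded by an effective polynomial in $s$, the logarithmic heights of the $u_i$, and the logarithm of the degree of $\Q(u_1,\dots,u_s)$.

\begin{proof}[Proof of Theorem~\ref{decide}]
The procedure follows the three steps of the example.
\begin{enumerate}
\item Compute $U$, $D$ and generators of $\Lambda$. This describes $G$ by \eqref{kron}.
\item Compute the expansions \eqref{expD}, and from them a formula for $S_\infty$.
\item Eliminate the quantifiers from
$$\forall g\in G\ \ \forall\varepsilon>0\ \ \exists h\in G:\quad\|h-g\|<\varepsilon\ \text{ and }\ hx\in S_\infty.$$
Answer ``terminating'' if and only if the resulting set of $x$ is empty.
\end{enumerate}
That set is $W$ by Lemma~\ref{signs}, and the answer is correct by Theorem~\ref{main}.
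\end{proof}

The class $\forall\exists\R$ consists of the problems that reduce in polynomial time to the truth of $\forall\exists$ sentences over the real field. It is contained in PSPACE. By~\cite[Proposition~2.6]{SS}, it is $\forall\exists\R$-complete to decide sentences
\begin{equation}\label{sentence}
\forall\xi\in\R^r\ \ \exists y\in\R^m:\quad q(\xi,y)<0,
\end{equation}
where $q$ is an integer polynomial of degree at most $9$.

\begin{thm}\label{complexity}
Termination of rotation-simple programs with rational data and linear guards is $\forall\exists\R$-complete. It is already hard for orthogonal matrices.
\end{thm}

\begin{proof}
\emph{Upper bound.} We express $W\neq\emptyset$ by an $\exists\forall$ sentence of polynomial size. After adding a constant coordinate $x_0$ and the condition $x_0>0$, we may assume that the guard polynomials are linear forms. For such a form $f$,
$$f(D^kgx)=\sum_{i\le s}\sum_{j<n}c_{\lambda_i,j}(x)\,g_i\,k^j|\lambda_i|^k\qquad(k\ge n).$$
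The numbers $c_{\lambda_i,j}(x)$ are the unique solution of the linear equations \eqref{expA} for $n\leq k<n+n^2$.

Call two eigenvalues equivalent if their ratio is a root of unity. The ratio has degree at most $n^2$, so its order is then at most $2n^4$. For eigenvalues of equal modulus, $g_i$ and $g_l$ restrict to the same character of $G^0$ exactly when $\lambda_i$ and $\lambda_l$ are equivalent. Distinct characters are linearly independent. Hence $h\mapsto f_{\rho,j}(hx)$ vanishes on the whole component of $g$ if and only if the sum of $c_{\lambda_i,j}(x)g_i$ over each equivalence class of modulus $\rho$ is zero. It follows that
\begin{equation}\label{matrix}
g\in Z(x)\quad\text{or}\quad gx\in S_\infty
\end{equation}
is a quantifier-free condition of polynomial size in $g$, the numbers $c_{\lambda_i,j}(x)$, and bits recording the equivalence relation and the order of the moduli.

Quantify existentially over $x$, the eigenvalues, their moduli, these numbers and these bits, and check their defining conditions. Also guess the binary digits of $s$ vectors $v$, and check $u^v=1$ by repeated squaring. Then require \eqref{matrix} for all $g$ with $|g_i|=1$ that satisfy the guessed relations $g^v=1$. The intermediate powers of $g$ are quantified universally.

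Every element of $G$ satisfies the guessed relations, so the sentence implies $W\neq\emptyset$ by Lemma~\ref{signs}. Conversely, if $W\ne\emptyset$, guess generators of $\Lambda$. They have polynomial length by Masser's bound, since the $u_i$ lie in a field of degree at most $2^nn!$.

\smallskip
\emph{Lower bound.} Given \eqref{sentence}, put $\tilde q(\xi,y_0,y)=y_0^{10}q(\xi,y/y_0)$. The sentence is false if and only if $\tilde q(\xi,\cdot)\geq0$ on $[-1,1]^{m+1}$ for some $\xi$. For complex numbers $v_0,\dots,v_m$ of modulus one, expand
$$\tilde q(\xi,\re v)=\sum_{h\in J}b_h(\xi)\,v^h,\qquad J=\Big\{h\in\Z^{m+1}:\sum_j|h_j|\leq10\Big\},$$
with $b_h\in\Q[\xi]$. Choose multiplicatively independent numbers $\tau_*,\tau_0,\dots,\tau_m$ of modulus one in $\Q(i)$. One can take $\varpi/\bar\varpi$ for Gaussian primes $\varpi$ above the first $m+2$ primes congruent to $1$ modulo $4$.

The program has real variables that never change. They hold $\xi$, the values $b_h$ and auxiliary values, chosen so that the relations $b_h=b_h(\xi)$ amount to affine equations and equations $a'=a^2$. It also has complex variables $v_j$, $z_h$ and $w_{a,h}$, for $0\le j\le m$, $h\in J$ and each real variable $a$. Each step multiplies $v_j$ by $\tau_j$, and multiplies $z_h$ and $w_{a,h}$ by $\tau_*\tau^h$. The matrix is rational and orthogonal.

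Let $\Abs(\zeta,a)$ denote the linear guard
$$|\re\zeta|\leq|a|\leq|\re\zeta|+|\im\zeta|.$$
If $a$ is constant and $\zeta$ turns by an irrational multiple of $\pi$, this holds at all times exactly when $|\zeta|=|a|$. Our guard is the conjunction of the affine equations and the conditions below. After each condition we state what it means for it to hold at all times, given the earlier ones.
\begin{enumerate}
\item $\Abs(v_j,1)$ and $\Abs(z_h,1)$. These mean $|v_j|=|z_h|=1$.
\item $\Abs(w_{a,h},a)$ and $\Abs(w_{a,h}+z_h,a+1)$. These mean that $w_{a,h}/z_h$ has modulus $|a|$ and real part $a$, that is, $w_{a,h}=az_h$.
\item $\Abs(w_{a',0}-z_0+2iw_{a,0},\,a'+1)$, for each required equation $a'=a^2$. This means $(a'-1)^2+4a^2=(a'+1)^2$, that is, $a'=a^2$.
\item Whenever $h$ and $h+e_j$ lie in $J$: if $z_h$ and $v_j$ are in the open first quadrant, then $\im z_{h+e_j}\geq0$. The ratio $\kappa=z_{h+e_j}/(z_hv_j)$ is constant, and the orbit of $(z_h,v_j)$ is dense in the $2$-torus. So this means $\im(\kappa e^{i\phi})\geq0$ for all $\phi\in(0,\pi)$, that is, $\kappa=1$. Together these conditions say that $z_h=z_0v^h$.
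\item If $\re z_0>0$, then $\re\sum_hw_{b_h,h}\geq0$. The sum equals $z_0\,\tilde q(\xi,\re v)$, and the orbit of $(z_0,v)$ is dense in its torus. So this means $\tilde q(\xi,\cdot)\geq0$ on $[-1,1]^{m+1}$.
\end{enumerate}
The program is built in polynomial time, and it terminates exactly when \eqref{sentence} is true.
\end{proof}

\section{Algebraic, Rational and Integer Variables}\label{countable}

\subsection{Algebraic Inputs}

For one loop condition and algebraic data, it is shown in~\cite{RMM} that algebraic inputs suffice to test termination. This remains true in our setting.

\begin{thm}\label{algebraic}
Suppose that $A$ and the guard polynomials have real algebraic coefficients. If $P(A,S)$ is rotation-simple, then $W$ and $\ANT$ have the same algebraic points. If $P(A,S)$ is rotation-simple or $S$ is convex, then the program terminates if and only if it terminates on all real algebraic inputs.
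\end{thm}

We use the following consequence of the Subspace Theorem, due to Evertse and to van der Poorten and Schlickewei; see~\cite{Eve} and~\cite[Chapter~2]{EPSW}. Let $b_1,\dots,b_d$ be nonzero algebraic numbers, with $d\ge1$. Let $\zeta_1,\dots,\zeta_d$ be algebraic numbers of modulus one, such that no $\zeta_i/\zeta_j$ with $i\neq j$ is a root of unity. Then, for every $r\in(0,1)$, we have $|\sum_ib_i\zeta_i^m|>r^m$ for all large $m$.

\begin{proof}
Let $x$ be algebraic, and let $\varphi:C\to\R$ be a leading function. The times with $U^k\in C$ form a progression $k=a+\ell m$. In \eqref{chars}, group together the characters with the same restriction to $G^0$. This writes $\varphi(U^{a+\ell m})$ as a sum $\sum_ib_i\zeta_i^m$ with algebraic data, and the sum is nonempty because $\varphi\ne0$. No ratio $\zeta_i/\zeta_j$ with $i\ne j$ is a root of unity, since the powers of $U^\ell$ are dense in the connected group $G^0$. By the quoted bound, the identity of $G$ is good for $x$. Lemma~\ref{good} and Theorem~\ref{suff} now give the first statement.

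If the program is nonterminating, then $W\neq\emptyset$, and $W$ has an algebraic point $x$ by Theorem~\ref{decide}. In the rotation-simple case $x\in\ANT$. In the convex case, the component of $x$ in $E^+$ is algebraic and lies in $\ANT$. In both cases a late iterate is an algebraic nonterminating input.
\end{proof}

\subsection{Two Loop Conditions over the Integers}

\begin{thm}\label{undec}
From a polynomial $F$ with integer coefficients one can compute a dimension $n$, integer linear forms $f_1,f_2$, and an integer matrix $A$ that is a positive multiple of an orthogonal matrix, such that
\begin{equation}\label{twoloop}
\textsf{while}\ (f_1(x)>0\ \textsf{ or }\ f_2(x)>0)\ \{x:=Ax\}
\end{equation}
has a nonterminating input in $\Z^n$, or equivalently in $\Q^n$, if and only if $F$ has a rational zero.
\end{thm}

No algorithm decides whether an integer polynomial has a rational zero. This is proved in the preprint~\cite{OAI}, and it also follows from the Diophantine definition of $\Z$ in $\Q$ in the preprint~\cite{BB}. We use this result only for the following corollary.

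\begin{cor}\label{undeccor}
Termination of the loops \eqref{twoloop}, with integer data and diagonalizable $A$, is undecidable over $\Z$ and over $\Q$.
\end{cor}

In the proof of Theorem~\ref{undec}, an input is the list of coefficients of two Laurent polynomials $Q$ and $Q'$. The guard forces $Q'/Q$ to be real on a torus. This makes $Q$ divide $Q'$, and then each monomial missing from $Q'$ gives a quadratic equation. We first put Diophantine equations in the shape that arises in this way.

Below, $K$ is $\Q$ or $\R$. For a Laurent polynomial $Q$, we write $Q_h$ for the coefficient of the monomial $h$. We obtain $\bar Q$ by conjugating the coefficients and inverting the variables. So $\bar Q$ is the complex conjugate of $Q$ on the \emph{torus}, where all variables have modulus one.

A \emph{block system} has complex unknowns $(\alpha_j,\beta_j)$ for $1\leq j\leq N$, called blocks. Its constraints have the form $\alpha_j=0$, the form $\beta_j=0$, or one of the following forms with $l<j$:
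\begin{align*}
&\text{(B1)}\ \ \alpha_l+\alpha_j=0,&&\text{(B2)}\ \ \beta_l+\beta_j+\alpha_l\alpha_j=0,\\
&\text{(B3)}\ \ \alpha_l+\beta_l\bar\alpha_j=0,&&\text{(B4)}\ \ 1+\alpha_l\bar\alpha_j+\beta_l\bar\beta_j=0.
\end{align*}
Put $B_j=1+\alpha_j\gamma+\beta_j\gamma^2$. The left sides of (B1) and (B2) are the coefficients of $\gamma$ and $\gamma^2$ in $B_lB_j$. Those of (B3) and (B4) are the coefficients of $\gamma$ and $1$ in $B_l\bar B_j$.

\begin{LM}\label{blocks}
From finitely many homogeneous integer polynomials one can compute an integer $L\geq1$ and a block system whose last block is unconstrained, with the following properties.
\begin{itemize}
\item[(a)] If the block system has a solution in $K(i)$, the polynomials have a common nontrivial zero over $K$.
\item[(b)] If they have such a zero, the block system has a solution in $K$ with all entries in $[-L,L]$.
\end{itemize}
For polynomials of bounded degree, the computation takes polynomial time.
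\end{LM}

\begin{proof}
A nontrivial zero can be scaled so that $\max_i|\xi_i|=1$. We impose this by new unknowns $\eta_i$ with $\eta_i+\xi_i^2=1$ and $\prod_i\eta_i=0$, and by writing each $\eta_i$ as a sum of four squares. Next we name all intermediate results. This gives a system of equations
\begin{equation}\label{gate}
\xi=\xi'+\xi''\xi''',
\end{equation}
in which each symbol is an unknown or one of the constants $0,1$. Its real solutions are bounded by a computable integer $L\ge1$, which has polynomial length if the degree is bounded.

By (B1), an $\alpha$-entry can be copied into another block with its sign changed. The same holds for a $\beta$-entry by (B2), provided one of the two blocks has $\alpha=0$. Using intermediate blocks, we can therefore copy entries into fresh blocks with either sign. So we may work with variables of two sorts, $\alpha$ and $\beta$, and impose the relations
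$$\beta+\beta'+\alpha\alpha'=0,\qquad\alpha+\beta\,\overline{\alpha'}=0,\qquad1+\alpha\,\overline{\alpha'}=0,$$
where each argument is zero or plus or minus a variable of the indicated sort.

Take a variable $\omega$ of the first sort and impose $1-\omega\bar\omega=0$. For each unknown or constant $\xi$, take variables $\alpha^\xi$ and $\beta^\xi$, with $\alpha^0=0$ and $\alpha^1=\omega$. Impose
$$\beta^\xi-\omega\alpha^\xi=0,\qquad\alpha^\xi-\beta^1\,\overline{\alpha^\xi}=0.$$
These relations say exactly that $\alpha^\xi=\omega\xi$ and $\beta^\xi=\omega^2\xi$ for a real number $\xi$. Equation \eqref{gate} becomes $-\beta^\xi+\beta^{\xi'}+\alpha^{\xi''}\alpha^{\xi'''}=0$. Finally, append one unconstrained block. Part (a) holds because $K(i)\cap\R=K$. For (b), take $\omega=1$.
\end{proof}

Fix such a block system, and put $M=3NL$ and $\delta=1/(80NM^2)$. We use Laurent polynomials in $t,\gamma,y_0,\dots,y_N$, and the following sets of monomials.
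\begin{itemize}
\item $\cH$ consists of $y_0$ and, for $1\leq j\leq N$, of $y_j$, $y_j\gamma$ and $y_j\gamma^2$. We leave out $y_j\gamma$ if $\alpha_j=0$ is a constraint, and $y_j\gamma^2$ if $\beta_j=0$ is a constraint.
\item $\cH'=\cH\cup\{y_j^2/y_{j+1}:0\leq j<N\}$.
\item $\cT=\{t,1\}\cup\cH$ and $\cM=\{1,t,t^{-1}\}\cup\{h,h^{-1}:h\in\cH'\}$.
\item $\cF$ consists of $y_j^2$ for $0\leq j<N$, and of one monomial for each constraint of type (B1), (B2), (B3) or (B4). This monomial is $y_ly_j\gamma$, $y_ly_j\gamma^2$, $y_l\gamma/y_j$ or $y_l/y_j$, respectively.
\end{itemize}
Let $\cM\cT$ be the set of products, and note that $\cT\subset\cM\cT\setminus\cF$. For $h\in\cT$ define
$$m_t=\frac i4,\qquad m_1=-\frac i4-M^2\delta^2,\qquad m_{y_0}=-2,\qquad m_h=2\ \text{ for the other }h.$$
Call a pair $(Q,Q')$ \emph{admissible} if $Q$ is supported on $\cT$, $Q'$ is supported on $\cM\cT\setminus\cF$, and $Q'_h=m_hQ_h$ for all $h\in\cT$.

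\begin{LM}\label{pairs}
\mbox{}
\begin{itemize}
\item[(a)] Suppose that an admissible pair over $K(i)$ has $Q\neq0$, and that $|Q'|\leq|Q|$ and $Q'\bar Q\in\R$ on the torus. Then the block system has a solution in $K(i)$.
\item[(b)] Suppose that the block system has a solution in $K\cap[-L,L]$. Then there is an admissible pair $(Q,\psi Q)$ over $K(i)$ with $Q\neq0$, where $\psi$ takes values in $(-1,1)$ on the torus.
\end{itemize}
\end{LM}

\begin{proof}
Both parts use the same computation. Let
\begin{equation}\label{shape}
Q=at+1+Y,\qquad\psi=\psi_0+bt+\bar bt^{-1}+X+\bar X,
\end{equation}
where $|a|=1$, $b\in\C$, $\psi_0\in\R$, $Y$ is supported on $\cH$, and $X$ is supported on $\cH'$. Then $\psi Q$ is supported on $\cM\cT$, and $(\psi Q)_t=a\psi_0+b$. Split the part of $\psi Q$ that is free of $t$ by total degree in the $y_j$. The pieces of degrees $2,1,0,-1$ are
$$XY,\qquad X+\psi_0Y,\qquad a\bar b+\psi_0+\bar XY,\qquad\bar X.$$
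Hence $(Q,\psi Q)$ is admissible if and only if
\begin{gather}
b=a(i/4-\psi_0)\quad\text{and}\quad X_h=(m_h-\psi_0)Y_h\ \text{ for }h\in\cH,\label{E1}\\
\sum_{h\in\cH}(m_h-\psi_0)|Y_h|^2=-M^2\delta^2,\label{E2}\\
\text{no monomial of $\cF$ occurs in $XY$ or in $\bar XY$.}\label{E3}
\end{gather}
Here \eqref{E2} is the condition at the monomial $1$, because \eqref{E1} gives $a\bar b+\psi_0=-i/4$.

Assume \eqref{E1}, and write $d_j=Y_{y_j}$. A product $(y_j^2/y_{j+1})\cdot y_l\gamma^c$ has a negative exponent unless $l=j+1$. So for $0\le j<N$, the coefficient of $y_j^2$ in $XY$ is
\begin{equation}\label{chain}
(m_{y_j}-\psi_0)\,d_j^2+X_{y_j^2/y_{j+1}}\,d_{j+1},
\end{equation}
and the terms of $X$ outside $\cH$ contribute to no other monomial of $\cF$ in $XY$. They contribute to none in $\bar XY$ either. Indeed, the $y$-part of $(y_{j+1}/y_j^2)\cdot y_l\gamma^c$ is a quotient of two variables only if it is $y_{j+1}/y_j$, whereas in $\cF$ the numerator has the smaller index. Now suppose that
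\begin{equation}\label{Yform}
Y=d_0y_0+\sum_{j\geq1}d_jy_jB_j.
\end{equation}
Then the coefficient of the monomial attached to a constraint equals the left side of that constraint times a factor. The factor is $2(2-\psi_0)d_ld_j$ for (B1) and (B2), and $(2-\psi_0)d_l\bar d_j$ for (B3) and (B4).

\smallskip
\emph{Proof of (a).} The constant term $\sum_{h\in\cT}m_h|Q_h|^2$ of $Q'\bar Q$ is real, so $|Q_t|=|Q_1|$. If both vanished, Parseval's identity would give $\int|Q'|^2\geq4\int|Q|^2>0$, contradicting $|Q'|\leq|Q|$. After dividing the pair by $Q_1$, we have $Q=at+1+Y$ with $|a|=1$.

We claim that $Q$ divides $Q'$ in the ring of complex Laurent polynomials. If $Y=0$, then $Q'$ vanishes on the part $t=-1/a$ of the torus, and the claim follows. Let $Y\neq0$. The polynomial $Q$ is prime, since it has degree one in $t$, a unit leading coefficient and a nonzero term free of $t$. It divides $Q'\bar Q=Q\,\overline{Q'}$. It does not divide $\bar Q$: otherwise the lowest terms in $t$ would show that $1+Y$ divides $\bar a$, although $1+Y$ is not a monomial. This proves the claim.

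So $\psi=Q'/Q$ is a Laurent polynomial with $\psi=\bar\psi$, and $|\psi|\leq1$ on the torus. The exponents of $t$ in $Q'$ lie between $-1$ and $2$. Hence $\psi=bt+\psi_*+\bar bt^{-1}$, where $b$ and $\psi_*$ are free of $t$. The only monomial of $\cM\cT$ of degree $2$ in $t$ is $t^2$, so $b$ is a constant. The coefficient of $t^1$ in $Q'$ is $a\psi_*+b(1+Y)$. By the definition of $\cM\cT$ it is supported on $\cM\setminus\{t,t^{-1}\}$. So is $1+Y$, and therefore so is $\psi_*$. Thus $\psi$ has the shape \eqref{shape}, its mean $\psi_0$ lies in $[-1,1]$, and \eqref{E1}--\eqref{E3} hold.

In \eqref{E2}, only the term $h=y_0$ can be negative, so $d_0\neq0$. Since \eqref{chain} vanishes, $d_j\neq0$ implies $d_{j+1}\neq0$. So all $d_j$ are nonzero, and $Y$ has the form \eqref{Yform} with $\alpha_j,\beta_j\in K(i)$. The constraints $\alpha_j=0$ and $\beta_j=0$ hold by the choice of $\cH$. The others hold by \eqref{E3}, since the factors found above are nonzero.

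\smallskip
\emph{Proof of (b).} With $\alpha_N=\beta_N=0$, the given solution has
$$\sum_{j=1}^N\big(1+|\alpha_j|^2+|\beta_j|^2\big)\leq3NL^2\leq M^2/2.$$
Every nonnegative element of $K$ is a sum of four squares. So we can choose $\alpha_N,\beta_N\in K(i)$ to make this sum equal to $M^2/2$. Put $a=1$, $\psi_0=0$, $d_0=M\delta$, and $d_j=\delta$ for $j\geq1$. Define $Y$ by \eqref{Yform}. Define $b$ and $X$ by \eqref{E1} and by the vanishing of \eqref{chain}.

The left side of \eqref{E2} is $-2M^2\delta^2+M^2\delta^2$, as required. Condition \eqref{E3} holds because the constraints are satisfied. So the pair is admissible. Finally, $X$ has at most $5N$ coefficients, each of modulus at most $2M^2\delta$. Hence $|\psi|\leq1/2+20NM^2\delta=3/4$ on the torus.
\end{proof}

\begin{prop}\label{realize}
From finitely many homogeneous integer polynomials one can compute a loop \eqref{twoloop}, with data as in Theorem~\ref{undec}, such that $W\cap K^n\neq\emptyset$ if and only if the polynomials have a common nontrivial zero over $K$. For polynomials of bounded degree, the computation takes polynomial time.
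\end{prop}

\begin{proof}
Apply Lemma~\ref{blocks}. The loop has a complex variable $z_h$ for each $h\in\cM\cT\setminus\cF$. Its states $x\in K^n$ correspond bijectively to the admissible pairs over $K(i)$, by
$$Q=\sum_{h\in\cT}z_hh,\qquad Q'=\sum_{h\in\cT}m_hz_hh+\sum_{h\notin\cT}z_hh.$$
Let $f(x)$ and $f'(x)$ be the real parts of the values of $Q$ and $Q'$ at $(1,\dots,1)$. Let $f_1$ and $f_2$ be $f'+f$ and $f'-f$, with denominators cleared. The guard is then $f'+|f|>0$.

As in the proof of Theorem~\ref{complexity}, choose multiplicatively independent numbers of modulus one in $\Q(i)$. We take one number $\tau_*$, and a tuple $\tau$ with one entry for each of $t,\gamma,y_0,\dots,y_N$. The update is
$$z_h:=R\,\tau_*\,h(\tau)\,z_h,$$
where the positive integer $R$ clears all denominators. So $A$ is an integer matrix and $A/R$ is orthogonal. We have $D=R\,I$ and $S_\infty=S$. By Kronecker's theorem, $G$ consists of the maps $z_h\mapsto s\,h(v)\,z_h$, where $|s|=1$ and $v$ lies in the torus. Hence $x\in W$ if and only if
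$$\re(sQ'(v))+|\re(sQ(v))|>0\quad\text{for almost all }(s,v).$$
Using both $s$ and $-s$, we see that this is equivalent to
\begin{equation}\label{sync}
|\re(sQ'(v))|<|\re(sQ(v))|\quad\text{for almost all }(s,v).
\end{equation}

Suppose that \eqref{sync} holds. Then $Q\neq0$, and the weak inequality holds everywhere by continuity. Choosing $s$ with $sQ'(v)$ real gives $|Q'|\leq|Q|$. Choosing $s$ with $\re(sQ(v))=0$ gives $\re(sQ'(v))=0$, so $Q'\bar Q$ is real. Lemmas~\ref{pairs}(a) and~\ref{blocks}(a) then give a nontrivial zero. Conversely, from a nontrivial zero, Lemmas~\ref{blocks}(b) and~\ref{pairs}(b) give a pair that satisfies \eqref{sync}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
We pass to homogeneous equations by a classical device, usually credited to R.~M.~Robinson (see~\cite{Mat}). Let $\tilde F(\xi_0,\dots,\xi_r)$ be the homogenization of $F$, and consider
$$\tilde F=0,\qquad\mu^2-2\kappa^2=\xi_0^2,\qquad\mu^2=\xi_1^2+\dots+\xi_r^2+\eta_1^2+\dots+\eta_4^2.$$
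In a rational solution with $\xi_0=0$ we have $\mu=\kappa=0$, and then all unknowns vanish. So a nontrivial rational solution gives a rational zero of $F$. Conversely, a rational zero of $F$ extends to a solution with $\xi_0=1$, because Pell's equation $\mu^2-2\kappa^2=1$ has arbitrarily large solutions.

Apply Proposition~\ref{realize} to this system with $K=\Q$. A rational nonterminating input lies in $W$ by Theorem~\ref{suff}. Conversely, a rational point of $W$ lies in $\ANT$ by Theorem~\ref{algebraic}. A late iterate of it is a rational nonterminating input, and a positive multiple of that iterate is an integer one.
\end{proof}

It is $\exists\R$-complete to decide whether homogeneous integer polynomials of degree at most four have a common nontrivial real zero~\cite{Sch}. So Proposition~\ref{realize} with $K=\R$ has the following consequence.

\begin{cor}
Nontermination over $\R$ of the loops \eqref{twoloop}, with integer data and diagonalizable $A$, is decidable but $\exists\R$-hard.
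\end{cor}

\section{Discussion}\label{discussion}

\emph{Convex guards.} For polyhedra, the reduction to positive eigenvalues is due to Tiwari~\cite{Tiw}. Theorem~\ref{main}(b) is a standard averaging argument for the same reduction. We include it so that one criterion covers the theorem of~\cite{RMM} for every matrix, and we claim no novelty for it. The recent decision procedures for linear constraint loops~\cite{KOW,SLC1} allow nondeterminism but need a convex transition relation. They do not apply to \eqref{twoloop}.

\emph{Non-convex guards over the reals.} The closest work is that of Xia and Zhang~\cite{XZ}. They expand polynomial guards along the orbit, and decide termination under the assumption that the leading trigonometric terms have nonzero minimum. For rotation-simple programs, Theorem~\ref{main} needs no assumption of this kind. Hark, Frohn and Giesl~\cite{HFG} allow Boolean guards, and their results for linear updates assume a real spectrum. They show that termination with linear guards is then coNP-complete over $\Z$, $\Q$ and the real algebraic numbers. Theorem~\ref{complexity} and Corollary~\ref{undeccor} show how much changes once semisimple rotations are allowed.

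For compact guards and arbitrary $A$, termination is decidable~\cite{NOW}, and its complexity lies exactly at the second level of the real hierarchy~\cite{DLNOW,SS}. Our lower bound takes from~\cite{DLNOW} the idea of simulating universal quantifiers by independent rotations. The guards there are polynomial, whereas ours are linear.

\emph{Tools.} The splitting $A=UD$ and limit sets such as $S_\infty$ are established tools; see Karimov~\cite{Kar} for a systematic account. Ouaknine and Worrell~\cite{OW} combined Kronecker's theorem, Masser's bound and the Subspace Theorem to decide ultimate positivity of simple recurrences. Their method was extended to sign patterns in~\cite{AKKOW}, and to semialgebraic witness sets for conjunctive loops in~\cite{OPW}. Theorem~\ref{algebraic} is an adaptation of it. For algebraic data it gives a second route to the equivalence in Theorem~\ref{main}. The proof in Section~\ref{termination} moves the input along $G$ instead. It needs no Diophantine approximation and works for all real coefficients. Proposition~\ref{sharp} rests on Chebyshev's classical argument for inhomogeneous approximation.

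\emph{Undecidability over the integers.} The earlier undecidability proofs that we know use nonlinear guards~\cite{XZ,HFG}, a branch in the loop body~\cite{BGM}, or a transition relation given by inequalities~\cite{SLC1,SLC2}. In \eqref{twoloop} the body is one multiplication by an integer matrix, the guard has two strict homogeneous linear inequalities, and there is no precondition. By~\cite{Bra}, the number two is optimal.

\section{Conclusions}\label{conclusion}

The eigenspace criterion for one loop condition is a special case of a criterion on the orbits of the group $G$. That criterion is necessary and sufficient for convex guards and for rotation-simple programs, which include diagonalizable updates with arbitrary semialgebraic guards. For algebraic data it gives a complete procedure over the reals. Over the integers, the unsolvability of Hilbert's tenth problem over $\Q$ rules out such a procedure as soon as two conditions are joined by ``or''.

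We have not settled termination over the reals for non-convex guards when the program is not rotation-simple. Proposition~\ref{sharp} shows that the set $W$ does not suffice there, already with four variables.

\end{document}
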